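# OmniDICE: Optimal Approximation of Stationary Distribution Corrections for Every Convex Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation often fits stationary distribution corrections within a function class that does not contain them. DualDICE does this with a convex penalty $f$, which determines the divergence in which the fit is measured. We ask how much of the accuracy of the class any behavior-agnostic estimator can retain in that divergence. We prove that the optimal approximation factor is exactly $1+\frac{\gamma}{1-\gamma}\kappa_f$, where $\kappa_f$ is the ratio of the largest to the smallest value of $f''/f'$ over the range of the corrections. A single estimator, OmniDICE, attains this factor for all $f$ at once and uses no critic class. No estimator does better, even given two critics of which one is exactly right. When the corrections may approach zero, the factor is infinite for every penalty $|y|^p/p$. For these penalties we determine the optimal errors of the corrections and of the policy value up to constants, and find a transition at $p=2$.

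## 1 Introduction

A policy must often be evaluated from logged transitions whose origin is unknown. One approach reweights the logged rewards by the *stationary distribution corrections*, the ratios of the policy's discounted occupancy to the data distribution. In large problems these ratios are sought in a restricted class, so even unlimited data leaves an approximation error.

DualDICE, due to Nachum, Chow, Dai and Li [11], estimates the corrections from a saddle-point problem built on a convex penalty $f$. Without function approximation, every penalty gives the same answer, and its authors leave open how $f$ affects the approximation error. Their bound treats the quadratic penalty, and its approximation terms measure how well the classes approximate *every* function. Recent work obtains a Kullback–Leibler (KL) bound that depends only on the approximation of the true ratio [14]. To our knowledge, the best possible guarantee has not been identified for any $f$.

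In this work we ask: *if a class contains a function with error $\epsilon$ in the divergence defined by $f$, how small an error can be guaranteed from off-policy data?* We give three results.

- The optimal multiple of $\epsilon$ has a closed form for every smooth $f$. Its least value, $1/(1-\gamma)$, is reached only by exponential penalties.
- One estimator is optimal for all $f$ simultaneously. A class containing DualDICE's optimal critic does not improve the factor.
- Assume only an upper bound on the corrections, as in [11], and let $f(y)=|y|^p/p$ and $q=p/(p-1)$. The optimal mean squared error of the policy value is of order $\epsilon/(1-\gamma)^q$ for $p\ge2$, and of order $\epsilon^{2/q}/(1-\gamma)^2$ for $p\le2$.

## 2 Background

We consider a Markov decision process (MDP) with discount $\gamma\in(0,1)$, rewards in $[0,1]$, initial distribution $\beta$ and target policy $\pi$. The set $X$ of state-action pairs is finite but arbitrarily large.

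### 2.1 Off-Policy Policy Evaluation

Let $d^\pi$ be the normalized discounted occupancy of $\pi$, and let $\rho=\mathbb E_{d^\pi}[r]$ be the policy value. The data are $N$ independent tuples $(x,r,x',x_0)$. Here $x\sim d^D$ for an unknown distribution $d^D$, and $r$ is its reward. The pair $x'$ is the next state with an action from $\pi$, and $x_0$ is an independent initial state with an action from $\pi$. We write $\mathbb E_D$ for expectation over one fresh tuple, and $\mathbb E$ for expectation over the dataset and the estimator's randomness.

**Assumption 1 (Range of the corrections).** For known constants $0\le c<1<C$, we have $d^\pi=w\,d^D$ with $w:X\to[c,C]$.

The case $c=0$ is the assumption of [11]. For $v,u:X\to\mathbb R$, define the flow residual

$$R(v,u)=\mathbb E_D\big[(1-\gamma)u(x_0)+v(x)\big(\gamma u(x')-u(x)\big)\big].$$

Conservation of flow says that $R(w,u)=0$ for every $u$.

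### 2.2 Learning Corrections with a Convex Penalty

A *penalty* is a closed convex function $f$ whose conjugate $\phi=f^*$ has a continuous positive second derivative on $(0,\infty)$. Given a critic class $\mathcal F$ and a correction class $\mathcal H$, DualDICE solves

$$\min_{\nu\in\mathcal F}\max_{\zeta\in\mathcal H}\ J(\nu,\zeta):=-R(\zeta,\nu)-\mathbb E_D[\phi(\zeta)].$$

The unrestricted saddle point is $(\nu^*,w)$, where

$$\nu^*(x)=\phi'(w(x))+\gamma\,\mathbb E_D[\nu^*(x')\mid x].\tag{1}$$

This problem is derived from the ideal objective $\mathbb E_D[f(y)]-\mathbb E_{d^\pi}[y]$ over functions $y$. The excess of that objective at $y=\phi'(\zeta)$ is the Bregman divergence

$$\mathcal E_f(\zeta)=\mathbb E_D[B_f(w,\zeta)],\qquad B_f(a,z)=\int_z^a(a-t)\phi''(t)\,dt.\tag{2}$$

We take this as the error of $\zeta\ge0$. For $f(y)=y^2/2$ it is half the mean squared error. For $f(y)=e^y$ it is the generalized KL divergence $\mathcal E_{\exp}$, with integrand

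$$k(a,z)=a\log(a/z)-a+z.$$

### 2.3 Estimation with a Misspecified Class

Let $\mathcal H$ be any finite class of functions $X\to[c,C]$, and put $\epsilon_f=\min_{\zeta\in\mathcal H}\mathcal E_f(\zeta)$. A factor $\alpha$ is *attainable* if some estimator $\hat w\ge 0$, not necessarily in $\mathcal H$, satisfies

$$\mathbb E\,\mathcal E_f(\hat w)\le\alpha\,\epsilon_f+o(1)\qquad(N\to\infty).$$

The remainder may depend on $f,\gamma,c,C$ and $|\mathcal H|$, but not on the MDP or its size. With samples from $d^\pi$ and $c>0$, minimizing the empirical ideal objective would attain $\alpha=1$. Any excess over one is therefore the cost of using off-policy data.

The answer will depend on $f$ through

$$g(t)=t\phi''(t),\qquad \bar g=\sup_{(c,C)}g,\qquad \underline g=\inf_{(c,C)}g,\qquad \kappa_f=\bar g/\underline g\in[1,\infty].$$

Equivalently, $g(t)=f'(y)/f''(y)$ at the point where $f'(y)=t$.

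## 3 OmniDICE

We first treat the exponential penalty, then reduce all other penalties to it. Throughout the derivation, $v$ and $\zeta$ are positive functions with values in $[c,C]$.

### 3.1 The Key Idea

An estimate $v$ can be compared with a candidate $\zeta$ through a critic built from these two functions alone:

$$(1-\gamma)\,\mathcal E_{\exp}(v)\le\mathcal E_{\exp}(\zeta)+R(v,\ \zeta/v-1).\tag{3}$$

No coverage constant appears. It remains to find one $v$ that makes the last term small for all candidates. This is possible because the critic changes sign as $v(x)$ crosses $\zeta(x)$. Any mixture of such critics can thus be made to vanish identically by choosing $v$ pointwise.

### 3.2 Derivation

**A Contraction Inequality.** For $L\in(0,\infty]$, let

$$k_L(a,v)=\sup_{|t|\le L}\{at-v(e^t-1)\},$$

so that $k_\infty=k$. Take $h:X\to\mathbb R$ with $|h|\le L$, and put $u=e^h-1$. Using $R(w,h)=0$ and the definition of $R(v,u)$,

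$$\mathbb E_D[wh-vu]=(1-\gamma)\mathbb E_D[(h-u)(x_0)]+\gamma\,\mathbb E_D[w(x)h(x')-v(x)u(x')]+R(v,u).$$

The first term on the right is nonpositive, and the integrand of the second is at most $k_L(w(x),v(x))$. Hence

$$\mathbb E_D[wh-vu]\le\gamma\,\mathbb E_D[k_L(w,v)]+R(v,u).\tag{4}$$

**Comparing with a Candidate.** Let $\mathrm{clip}_L$ denote truncation to $[-L,L]$. The supremum defining $k_L(a,v)$ is attained at $\mathrm{clip}_L\log(a/v)$, which also equals $\partial_ak_L(a,v)$. Choose $h=\mathrm{clip}_L\log(\zeta/v)$. Then $k_L(\zeta,v)=\zeta h-vu$, so pointwise

$$k_L(w,v)-(wh-vu)=\int_\zeta^w\Big(\mathrm{clip}_L\log\frac tv-\mathrm{clip}_L\log\frac\zeta v\Big)dt\le\min\{k(w,\zeta),\,2L|w-\zeta|\}.$$

The inequality holds because clipping is nondecreasing, 1-Lipschitz and bounded by $L$. With (4), this gives

$$(1-\gamma)\,\mathbb E_D[k_L(w,v)]\le\mathbb E_D\min\{k(w,\zeta),\,2L|w-\zeta|\}+R(v,e^h-1).\tag{5}$$

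For $L=\infty$ the minimum is read as $k(w,\zeta)$, and we obtain (3).

**Controlling the Residuals.** Fix a floor $c_0\in(0,C)$ with $c_0\ge c$, and write $\zeta^+=\max(\zeta,c_0)$. A *test* is a continuous function $U:[c_0,C]^2\to[-1,1]$ such that $U(z,v)\ge0$ for $v\le z$ and $U(z,v)\le0$ for $v\ge z$. An *expert* $i$ is a pair consisting of a candidate $\zeta_i\in\mathcal H$ and a test $U_i$.

Given a distribution $p$ over experts, let $v(x)$ be a root of

$$\sum_ip_i\,U_i(\zeta_i^+(x),v)=0,\qquad v\in[c_0,C],\tag{6}$$

chosen by any fixed rule. A root exists because the sum is nonnegative at $c_0$ and nonpositive at $C$. The average critic is then zero everywhere, so its residual is zero on every possible sample. OmniDICE makes one pass over the data and increases the weights of experts with positive sampled residuals (Appendix A). It returns a random iterate $\hat w$ and a value estimate $\hat\rho$.

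### 3.3 Extension to General Convex Functions

Suppose $\bar g<\infty$. At a fixed $x$, put $s(t)=(\phi'(t)-\phi'(v))/\bar g$ and $h=s(\zeta)$. Since $0<s'(t)\le1/t$, we have $t\ge ve^{s(t)}$ for $t\ge v$, and the reverse inequality for $t\le v$. In either order of the endpoints, therefore,

$$\int_v^\zeta t\phi''(t)\,dt\ge\bar g\int_v^\zeta ve^{s(t)}s'(t)\,dt=\bar g\,v(e^h-1).$$

It follows from (2) that

$$B_f(w,v)-B_f(w,\zeta)=\int_v^\zeta(w-t)\phi''(t)\,dt\le\bar g\,\big(wh-v(e^h-1)\big).$$

Applying (4) with $L=\infty$ yields

$$\mathcal E_f(v)\le\mathcal E_f(\zeta)+\gamma\bar g\,\mathcal E_{\exp}(v)+\bar g\,R(v,e^h-1).\tag{7}$$

After scaling, the new critic is again a test. Each penalty thus needs one additional test, and a fixed grid of tests can approximate all of them.

### 3.4 Theoretical Guarantees

**Theorem 2 (Optimal approximation factor).** Under Assumption 1, let

$$\alpha_f=1+\frac{\gamma}{1-\gamma}\,\kappa_f.$$

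(a) With tests and a step size that do not depend on $f$, OmniDICE satisfies

$$\mathbb E\,\mathcal E_f(\hat w)\le\alpha_f\,\epsilon_f+\frac{\bar g}{1-\gamma}\cdot O\Big(\frac{C^2\log(2NC|\mathcal H|)}{N^{1/8}}\Big)$$

for every penalty with $\kappa_f<\infty$. The implied constant is absolute.

(b) For every penalty $f$ and every $\alpha<\alpha_f$, there is $\epsilon_0>0$ with the following property. For every $N$ and every estimator, some instance has $|\mathcal H|=2$, $\epsilon_f\le\epsilon_0$ and

$$\mathbb E\,\mathcal E_f(\hat w)\ge\alpha\,\epsilon_0.$$

This holds even if the estimator is given $d^D$ and a two-element class $\mathcal F$ containing $\nu^*$.

Since $\epsilon_0$ does not depend on $N$, no factor below $\alpha_f$ is attainable. We have $\kappa_f=1$ exactly when $f'/f''$ is constant on the relevant range, that is, when $f$ is an exponential there up to an additive constant.

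The remainder in (a) is not optimized. For a fixed $f$ and $c>0$, every factor above $\alpha_f$ is attained with remainder $O(\log(2|\mathcal H|)/N)$ (Appendix B.3).

For $f(y)=|y|^p/p$ we have $\kappa_f=(C/c)^{1/(p-1)}$, which is infinite when $c=0$. The next theorem describes that case. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $q$.

**Theorem 3 (Optimal errors without a lower bound on $w$).** Let $c=0$, $C\ge4$ and $\gamma\ge1/2$. Let $f(y)=|y|^p/p$ with $p>1$ and $q=p/(p-1)$, or let $f(y)=e^y$ with $q=1$. Fix $\epsilon>0$ such that

$$\Lambda:=\epsilon/(1-\gamma)^q\le1.$$

(a) Let $N\ge4\log(3|\mathcal H|)$ and $\Delta_N=4C\sqrt{\log(3|\mathcal H|)/N}$. Whenever $\epsilon_f\le\epsilon$, OmniDICE tuned to $q$ and $\epsilon$ satisfies

$$\mathbb E\,\mathcal E_f(\hat w)\lesssim C^{q-1}\Lambda^{1/q}+\frac{C^q\Delta_N}{(1-\gamma)\epsilon^{1/q}},\qquad \mathbb E(\hat\rho-\rho)^2\lesssim\Lambda^{\min\{1,2/q\}}+\frac{\Delta_N^2}{(1-\gamma)^2}.$$

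(b) For every $N$ and every estimator,

$$\sup\mathbb E\,\mathcal E_f(\hat w)\gtrsim C^{q-1}\Lambda^{1/q},\qquad \sup\mathbb E(\hat\rho-\rho)^2\gtrsim\Lambda^{\min\{1,2/q\}}.$$

The suprema are over instances with $|\mathcal H|=2$ and $\epsilon_f\le\epsilon$. The estimator may be given the side information of Theorem 2(b).

Among power penalties, a mean squared error for the value that is linear in the approximation error is therefore possible exactly when $p\ge2$.

## 4 Related Work

**Stationary Distribution Corrections.** Minimax estimators have fast rates under completeness conditions [13]. Huang and Jiang [6] control the error of the ratio when both components of a regularized saddle point are realizable. The exponential penalty appears in ValueDICE [8].

The closest work is fitted occupancy-ratio evaluation, by van der Laan and Kallus [14]. They use the KL contraction of the adjoint Bellman operator to remove the critic class, and obtain KL bounds for convex, bounded classes of log-ratios. Inequality (4) with $L=\infty$ is a variational form of that contraction. The same authors study calibration of the corrections in [15]. Our contributions are the exact factor with its matching lower bound, the treatment of every penalty over arbitrary finite classes, and the exponents of Theorem 3.

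**Approximation Factors.** Combining a contraction with a Pythagorean relation goes back to the on-policy analysis of temporal-difference learning by Tsitsiklis and Van Roy [12]. Optimal factors have since been studied for linear projected equations [10], for linear off-policy value functions [1], and for density estimation in total variation [2]. These results concern other targets or assume samples from the target distribution. Our lower bound uses a hidden partition of a large layer of states, as in Foster et al. [4]. We add a branch that removes all information about the partition from $\nu^*$.

**Online Prediction.** Choosing a prediction that cancels a mixture of tests is defensive forecasting [16], and our weight update is the Prod rule [3]. The critic $\zeta/v-1$ comes from the optimality condition for reverse information projection [9], and its clipped form from Huber's robust test [7]. Serving many losses with one predictor is the idea of omniprediction [5].

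## 5 Examples

We report no experiments. The examples below are analytical.

### 5.1 The DualDICE Saddle Point

DualDICE itself has an unbounded approximation factor for every $f$, even with exact expectations and convex classes with $\nu^*\in\mathcal F$.

Take two absorbing states with $d^D=\beta$ uniform, so that $w\equiv1$. Fix $A>\max_{[1,C]}\phi''$ and a small $\delta>0$. Let

$$\mathcal F=\Big\{\nu^*-\tfrac{s}{1-\gamma}(1,0):s\in[0,1]\Big\},\qquad \mathcal H=\big\{(1+(1-\lambda)A\delta^2,\ 1+\lambda\delta):\lambda\in[0,1]\big\}.$$

For $\zeta=(\zeta_1,\zeta_2)\in\mathcal H$,

$$\min_{\nu\in\mathcal F}J(\nu,\zeta)=-\phi(1)-\tfrac12\big[B_f(\zeta_1,1)+B_f(\zeta_2,1)+\zeta_1-1\big].$$

The derivative of the bracket in $\lambda$ is at most $\delta(\phi'(1+\delta)-\phi'(1))-A\delta^2<0$. Every saddle point thus has $\lambda=1$ and error of order $\delta^2$. The choice $\lambda=0$ has error $O(\delta^4)$.

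### 5.2 Choice of Convex Function $f$

The table gives the exact factor for $c>0$, and the order of the optimal errors for $c=0$ as $N\to\infty$.

| Penalty | Factor $\alpha_f$ | Correction error | Value MSE |
|---|---|---|---|
| $e^y$ | $\frac1{1-\gamma}$ | $\frac{\epsilon}{1-\gamma}$ | $\frac{\epsilon}{1-\gamma}$ |
| $p=3$ | $1+\frac{\gamma}{1-\gamma}(C/c)^{1/2}$ | $\frac{C^{1/2}\epsilon^{2/3}}{1-\gamma}$ | $\frac{\epsilon}{(1-\gamma)^{3/2}}$ |
| $p=2$ | $1+\frac{\gamma}{1-\gamma}(C/c)$ | $\frac{C\epsilon^{1/2}}{1-\gamma}$ | $\frac{\epsilon}{(1-\gamma)^2}$ |
| $p=3/2$ | $1+\frac{\gamma}{1-\gamma}(C/c)^2$ | $\frac{C^2\epsilon^{1/3}}{1-\gamma}$ | $\frac{\epsilon^{2/3}}{(1-\gamma)^2}$ |

The dynamics transport relative errors from one region to another. A relative error $\delta$ costs about $g(w)\delta^2/2$ per unit of occupancy. It can therefore arise where $g$ is small and then persist where $g$ is large.

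Each row measures $\epsilon$ in its own divergence, so the table compares notions of fit. It does not contradict the good empirical performance of $p=3/2$ in [11], which is discussed there in terms of optimization stability.

## 6 Conclusions

We have determined the optimal approximation factor for stationary distribution corrections under every smooth convex penalty, and shown that one estimator attains all of these factors. For power penalties we have also determined the optimal dependence of the value error on misspecification and on the horizon.

Three questions remain: (1) whether the factor can be attained without enumerating $\mathcal H$, (2) what the optimal statistical remainder is at the exact factor, and (3) whether whole trajectories allow a smaller factor than independent transitions.

## A Pseudocode

**Inputs:** the class $\mathcal H$, a floor $c_0$, a finite list of tests, a step size $0<\eta\le1/(4C)$, and data $(x_j,r_j,x_j',x_{0,j})_{j\le N}$.

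1. Form all $K$ candidate–test pairs, and set $p_{1,i}=1/K$.
2. For $j=1,\dots,N$:
   - Define $v_j$ by (6) with weights $p_j$, and put $u_{j,i}=U_i(\zeta_i^+,v_j)$.
   - Compute $\hat R_{j,i}=(1-\gamma)u_{j,i}(x_{0,j})+v_j(x_j)\big(\gamma u_{j,i}(x_j')-u_{j,i}(x_j)\big)$.
   - Update $p_{j+1,i}=p_{j,i}(1+\eta\hat R_{j,i})$.
3. Return $\hat w=v_j$ for a uniformly random $j$, and $\hat\rho=\frac1N\sum_jv_j(x_j)r_j$.

Each round solves (6) at only three points.

## B Proofs

Section B.1 decomposes the error, and Section B.2 bounds the residuals. Section B.3 proves the upper bounds and Section B.4 the lower bounds.

### B.1 Error Decomposition

Let $\zeta\in\mathcal H$ attain $\epsilon_f$, and assume $\bar g<\infty$. Since $\partial_zB_f(a,z)=(z-a)\phi''(z)\le g(z)$,

$$\mathcal E_f(\zeta^+)\le\mathcal E_f(\zeta)+\int_c^{c_0}g(t)\,dt.\tag{8}$$

The same inequality holds for $\mathcal E_{\exp}$, with $g\equiv1$. Define

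$$U_f(z,v)=\frac{c_0}{C}\Big(e^{(\phi'(z)-\phi'(v))/\bar g}-1\Big),\qquad U_{\exp}(z,v)=\frac{c_0}{C}\Big(\frac zv-1\Big).$$

The function $\phi'/\bar g$ is nondecreasing and 1-Lipschitz in $\log t$, so the exponential is at most $C/c_0$. Hence $U_f$ and $U_{\exp}$ are tests, and both are 1-Lipschitz in each of $\log z$ and $\log v$.

Suppose that $\frac{C}{c_0}\,\mathbb E\,R(\hat w,U(\zeta^+,\hat w))\le\omega$ for both tests. Substituting (3) into (7), with candidate $\zeta^+$, gives

$$\mathbb E\,\mathcal E_f(\hat w)\le\mathcal E_f(\zeta^+)+\frac{\gamma\bar g}{1-\gamma}\,\mathcal E_{\exp}(\zeta^+)+\frac{\bar g\,\omega}{1-\gamma}.\tag{9}$$

### B.2 Statistical Error

**Lemma 4.** For every expert $i$ and every dataset,

$$\sum_j\hat R_{j,i}\le\frac{\log K}{\eta}+\eta\sum_j\hat R_{j,i}^2.\tag{10}$$

If $K\ge2$, $N\ge4\log K$ and $\eta=\frac1{2C}\sqrt{\log K/N}$, then

$$\frac1N\sum_jR(v_j,u_{j,i})\le4C\sqrt{\frac{\log K}{N}}+M_i,\qquad \mathbb EM_i=0,\quad \mathbb EM_i^2\le\frac{4C^2}{N}.\tag{11}$$

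*Proof.* We have $|\hat R_{j,i}|\le1-\gamma+(1+\gamma)C\le2C$, and (6) gives $\sum_ip_{j,i}\hat R_{j,i}=0$. Each $p_j$ is therefore a probability vector. From $p_{N+1,i}\le1$ we get $\sum_j\log(1+\eta\hat R_{j,i})\le\log K$. The inequality $\log(1+s)\ge s-s^2$ for $s\ge-1/2$ gives (10).

The functions $v_j$ and $u_{j,i}$ depend only on earlier samples, so $\hat R_{j,i}$ has conditional mean $R(v_j,u_{j,i})$. Let $M_i$ be the average of the martingale differences $R(v_j,u_{j,i})-\hat R_{j,i}$. Each has conditional variance at most $4C^2$, and (11) follows. ∎

### B.3 Putting It All Together

**Proof of Theorem 2(a).** Take

$$c_0=\max(c,N^{-1/8}),\qquad n=\lceil N^{1/4}\rceil+1,\qquad \eta=N^{-1/4}/(4C).$$

Let $c_0=t_1<\dots<t_n=C$ be equally spaced in $\log t$, with mesh $\xi=\log(C/c_0)/(n-1)$. Let $b_1,\dots,b_n$ be the associated hat functions, which are piecewise linear in $\log t$ and sum to one. Use the $n^2$ tests

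$$U_{lm}(z,v)=b_l(z)\,b_m(v)\,\chi(z,v),\qquad \chi(z,v)=\mathrm{clip}_1\big(\log(z/v)/\xi\big).$$

None of these choices depends on $f$.

Let $U$ be $U_f$ or $U_{\exp}$, and put $\tilde U=\sum_{l,m}|U(t_l,t_m)|\,U_{lm}$. By the Lipschitz property, $\tilde U$ is within $2\xi$ of $|U|\chi$. The latter equals $U$ when $|\log(z/v)|\ge\xi$, and otherwise differs from it by at most $|U|\le\xi$. Thus $\|U-\tilde U\|_\infty\le3\xi$, and the two residuals differ by at most $6C\xi$.

The coefficients of $\tilde U$ lie in $[0,1]$, and $\sum_{l,m}|U_{lm}|\le1$. In each round, the sampled residuals of the $n^2$ experts with candidate $\zeta$ therefore have absolute sum at most $2C$, and sum of squares at most $4C^2$. Summing (10) with these coefficients and taking expectations gives

$$\mathbb E\,R(\hat w,U(\zeta^+,\hat w))\le\frac{n^2\log(n^2|\mathcal H|)}{\eta N}+4\eta C^2+6C\xi.$$

So (9) holds with $\omega=O(C^2N^{-1/8}\log(2NC|\mathcal H|))$.

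Finally, $\phi''(t)\ge\underline g/t$ implies $\mathcal E_{\exp}(\zeta)\le\epsilon_f/\underline g$. Combining this with (8) and (9),

$$\mathbb E\,\mathcal E_f(\hat w)\le\alpha_f\epsilon_f+\frac{\bar g}{1-\gamma}(\omega+c_0-c).$$

Since $c_0-c\le N^{-1/8}$, the claim follows. ∎

**Remark (Fast rate for a fixed penalty).** Suppose $c>0$. Take $c_0=c$, the two tests $U_f$ and $U_{\exp}$, and $\eta=\theta(1-\gamma)c^2/(24C^3)$ with $0<\theta\le1/2$.

Either critic $u$ satisfies $|u|\le|\zeta-v_j|/C$. The identity $R(w,u^2)=0$, the bounds $c\le w\le C$, and $k(a,z)\ge(a-z)^2/(2C)$ give

$$\mathbb E[\hat R_{j,i}^2\mid\text{past}]\le\frac{6C^3}{c}\mathbb E_D[u^2]\le\frac{24C^2}{c}\big(\mathcal E_{\exp}(\zeta)+\mathcal E_{\exp}(v_j)\big).$$

By (10), we may take

$$\omega=A+\theta(1-\gamma)\big(\mathcal E_{\exp}(\zeta)+\mathbb E\,\mathcal E_{\exp}(\hat w)\big),\qquad A=\frac{C\log(2|\mathcal H|)}{c\,\eta N}.$$

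By (3), $\omega\le A+\theta(2\mathcal E_{\exp}(\zeta)+\omega)$, so $\omega\le2A+4\theta\,\mathcal E_{\exp}(\zeta)$. Then (9) yields

$$\mathbb E\,\mathcal E_f(\hat w)\le\Big(\alpha_f+\frac{4\theta\kappa_f}{1-\gamma}\Big)\epsilon_f+\frac{48\,\bar g\,C^4\log(2|\mathcal H|)}{\theta c^3(1-\gamma)^2N}.$$

**Proof of Theorem 3(a).** Here $\phi''(t)$ is a constant multiple of $t^{q-2}$, and $\bar g\asymp C^{q-1}$. Take $c_0=\epsilon^{1/q}$, $L=\sqrt\Lambda$, and the step size of (11). Use three tests: $U_f$, $U_{\exp}$ and

$$U^L(z,v)=\frac{\exp(\mathrm{clip}_L\log(z/v))-1}{2L}.$$

The last is bounded by one because $L\le1$. By (8), $\mathcal E_f(\zeta^+)\le2\epsilon$.

*Corrections.* The ratio $k(a,1)/B_f(a,1)$ extends continuously to $[0,\infty)$ and is bounded at infinity. By homogeneity, $k(a,z)\lesssim z^{1-q}B_f(a,z)$. Hence

$$\mathcal E_{\exp}(\zeta^+)\lesssim c_0^{1-q}\epsilon=\epsilon^{1/q}.$$

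The first claim follows from (9) with $\omega=C\Delta_N/c_0$, since $\epsilon\le\Lambda^{1/q}$.

*Value.* In the definition of $k_L(w,v)$, choose $t=\log(1+s)$, where $s=\pm L/2$ has the sign of $w-v$. Then $|t|\le L$ and $t\ge s-s^2$, so

$$k_L(w,v)\ge\tfrac L2|w-v|-\tfrac{L^2}4w.$$

Let $\mu=\mathbb E_D\min\{k(w,\zeta^+),\,2L|w-\zeta^+|\}$, and let $i$ be the expert $(\zeta,U^L)$. Since $\mathbb E_D[w]=1$, inequalities (5) and (11) give

$$\frac1N\sum_j\mathbb E_D|w-v_j|\le\frac L2+\frac{2\mu}{(1-\gamma)L}+\frac{4(\Delta_N+M_i)}{1-\gamma}.\tag{12}$$

Suppose first that $q\ge2$. Bounding $t^{q-2}$ below by $(t-\min(a,z))^{q-2}$ in (2) shows that $B_f(a,z)\gtrsim|a-z|^q$. Thus $\mu\lesssim L\epsilon^{1/q}$, and the first two terms of (12) are $\lesssim\Lambda^{1/q}$.

Now suppose that $q\le2$, and write $m=\max(a,z)$. Bounding $t^{q-2}$ below by $m^{q-2}$ gives $(a-z)^2\lesssim m^{2-q}B_f(a,z)$. We also have

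$$\min\{k(a,z),\,2L|a-z|\}\le4(a-z)^2/m.$$

For $a\le2z$ this follows from $k(a,z)\le(a-z)^2/z$, and for $a>2z$ from $m\le2|a-z|$.

Use this bound where $m\ge1-\gamma$, and use $2L|a-z|$ elsewhere. By Cauchy–Schwarz,

$$\mu\lesssim\epsilon(1-\gamma)^{1-q}+L\sqrt{\epsilon(1-\gamma)^{2-q}}=2(1-\gamma)\Lambda.$$

The first two terms of (12) are then $\lesssim\sqrt\Lambda$.

Finally, $\hat\rho-\rho$ equals $\frac1N\sum_j\mathbb E_D[(v_j-w)(x)\,r]$ plus a martingale average with second moment at most $C^2/N$. The first part is bounded in absolute value by (12). Squaring and taking expectations completes the proof. ∎

### B.4 Lower Bounds

**Construction.** There is one action. The states are $1,\dots,n$ with $n$ even, which we call *hidden*, and five absorbing states $Y_+,Y_-,Z_+,Z_-,O$. The reward is one at $Y_+$ and zero elsewhere.

An instance is indexed by a sign $\sigma$ and by labels $\ell\in\{\pm1\}^n$ with $\sum_i\ell_i=0$. Fix $\lambda,\delta,\tau\in(0,1)$ and positive levels $a$, $b$ and $b_-<b_+$. Define

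$$\Gamma(t)=\phi'(t(1+\delta))-\phi'(t(1-\delta)),\qquad \theta=\frac{\frac{1-\gamma}{\gamma}\Gamma(a)+(1-\tau)\Gamma(b)}{\tau\,(\phi'(b_+)-\phi'(b_-))}.\tag{13}$$

The initial distribution is $\beta(i)=\lambda(1+\delta\ell_i)/n$ and $\beta(O)=1-\lambda$. State $i$ moves to $Y_{\sigma\ell_i}$ with probability $1-\tau$, and to $Z_\pm$ with probability $\tau(1\mp\theta\ell_i)/2$. The occupancy, our choice of data distribution, and the resulting corrections are:

| State | $d^\pi$ | $d^D$ | $w$ |
|---|---|---|---|
| $i$ | $(1-\gamma)\lambda(1+\delta\ell_i)/n$ | $(1-\gamma)\lambda/(an)$ | $a(1+\delta\ell_i)$ |
| $Y_\pm$ | $\gamma\lambda(1-\tau)(1\pm\sigma\delta)/2$ | $\gamma\lambda(1-\tau)/(2b)$ | $b(1\pm\sigma\delta)$ |
| $Z_\pm$ | $\gamma\lambda\tau(1\mp\theta\delta)/2$ | $d^\pi(Z_\pm)/b_\pm$ | $b_\pm$ |
| $O$ | $1-\lambda$ | remaining mass | $(1-\lambda)/d^D(O)$ |

Call the parameters *admissible* if $\theta\le1$, $d^D(O)>0$ and $w$ takes values in $[c,C]$. The distribution $d^D$ does not depend on $(\sigma,\ell)$.

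Let $\zeta_\sigma$ equal $a$ on hidden states and $w$ elsewhere, and put $\mathcal H=\{\zeta_+,\zeta_-\}$. Define

$$G(t)=\tfrac12\phi(t(1+\delta))+\tfrac12\phi(t(1-\delta))-\phi(t).$$

For every $v\ge0$,

$$\tfrac12B_f(t(1+\delta),v)+\tfrac12B_f(t(1-\delta),v)=G(t)+B_f(t,v)\ge G(t).\tag{14}$$

In particular,

$$\epsilon_f\le\mathcal E_f(\zeta_\sigma)=(1-\gamma)\lambda\,G(a)/a=:\epsilon_0.$$

By (1), $\nu^*=\phi'(w)/(1-\gamma)$ on absorbing states. Its values at hidden states with labels $+1$ and $-1$ therefore differ by

$$\Gamma(a)+\frac{\gamma}{1-\gamma}\Big[(1-\tau)\Gamma(b)-\tau\theta\big(\phi'(b_+)-\phi'(b_-)\big)\Big],$$

which is zero by (13). Thus $\nu^*$ depends only on $\sigma$, and we let $\mathcal F$ consist of its two possibilities. The side information $(d^D,\mathcal H,\mathcal F)$ is the same in all instances.

**Lemma 5.** Fix admissible parameters, draw $(\sigma,\ell)$ uniformly, and suppose $s_n:=1-(2N+1)^2/n>0$. Averaged over the instance, every estimator satisfies

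$$\mathbb E\,\mathcal E_f(\hat w)\ge s_n\Big(\epsilon_0+\gamma\lambda(1-\tau)\frac{G(b)}b\Big),\qquad \mathbb E(\hat\rho-\rho)^2\ge s_n\Big(\frac{\gamma\lambda(1-\tau)\delta}{2}\Big)^2.$$

*Proof.* Draw one extra uniform hidden state $i^*$, at which the error will be evaluated. Together with the data, there are at most $2N+1$ occurrences of hidden states. Generate each by first drawing its label, and then drawing a uniform index with that label. Successors can be drawn from the labels and $\sigma$ before any index is chosen.

Condition on everything except $\ell$ and the indices. The indices are distinct with probability at least $s_n$. Given that they are distinct, they form a uniform tuple of distinct elements, by symmetry of the distribution of $\ell$. After averaging over $\ell$, the joint law thus dominates $s_n\mathbb Q$, where under $\mathbb Q$ the indices are an independent uniform tuple of distinct elements.

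Under $\mathbb Q$, the observed successor of a hidden state is $Y_\pm$ with probability $(1-\tau)/2$ each and $Z_\pm$ with probability $\tau/2$ each, whatever $\sigma$ is. Labels of initial states are not observed. Hence $\sigma$ and the label of $i^*$ are fair signs, independent of the data and of $i^*$.

Applying (14) at $i^*$ and at $Y_\pm$ gives the first bound under $\mathbb Q$, without the factor $s_n$. The second follows from $\rho=\gamma\lambda(1-\tau)(1+\sigma\delta)/2$. The losses are nonnegative, so domination proves the lemma. ∎

**Proof of Theorem 2(b).** Choose $a,b\in(c,C)$ and $\tau\in(0,1)$ such that

$$1+\frac{\gamma(1-\tau)}{1-\gamma}\cdot\frac{g(b)}{g(a)}>\alpha,$$

and set $b_-=1$, $b_+=C$. As $\delta\to0$, we have $\theta\to0$ and $G(t)/t=(1+o(1))\,g(t)\delta^2/2$. Fix $\delta$ so small that $\theta\le1$, the four values $a(1\pm\delta)$ and $b(1\pm\delta)$ lie in $[c,C]$, and

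$$1+\frac{\gamma(1-\tau)}{1-\gamma}\cdot\frac{G(b)/b}{G(a)/a}>\alpha.$$

As $\lambda\to0$, both $d^D(O)$ and $w(O)$ tend to one, so a small fixed $\lambda$ is admissible. These choices determine $\epsilon_0$ independently of $N$ and $n$. For large $n$, Lemma 5 gives average error at least $\alpha\epsilon_0$, and some instance does at least as badly as the average. ∎

**Proof of Theorem 3(b).** For $\lambda,\delta\le1/2$, take

$$\tau=\tfrac12,\qquad a=4(1-\gamma)\lambda,\qquad b=b_-=C/2,\qquad b_+=C.$$

The hidden states have data mass $1/4$, and the states $Y_\pm,Z_\pm$ have total data mass at most $\lambda/b\le1/4$. Hence $w(O)\le2$ and $w\le C$ everywhere. Since $a\le b$ and $\gamma\ge1/2$, equation (13) gives $\theta\lesssim\delta$. The parameters are therefore admissible once $\delta$ is below a constant depending only on $q$.

We have $G(t)\asymp t^q\delta^2$, so $\epsilon_0\asymp(1-\gamma)^q\lambda^q\delta^2$. For $n\ge2(2N+1)^2$, Lemma 5 gives

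$$\mathbb E\,\mathcal E_f(\hat w)\gtrsim C^{q-1}\lambda\delta^2,\qquad \mathbb E(\hat\rho-\rho)^2\gtrsim\lambda^2\delta^2.$$

For a sufficiently small constant $\delta_0=\delta_0(q)$, both of the following choices are admissible and have $\epsilon_0\le\epsilon$.

- The choice $(\lambda,\delta)=(\Lambda^{1/q}/2,\ \delta_0)$ gives correction error $\gtrsim C^{q-1}\Lambda^{1/q}$ and value error $\gtrsim\Lambda^{2/q}$.
- The choice $(\lambda,\delta)=(1/2,\ \delta_0\sqrt\Lambda)$ gives value error $\gtrsim\Lambda$.

Since $\Lambda\le1$, the larger of the two value bounds is $\Lambda^{\min\{1,2/q\}}$. ∎
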